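# Statistical leverage scores without the condition number: a deterministic dynamic algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum-inspired algorithms for statistical leverage scores read an $m\times n$ matrix from a tree that supports fast entry updates. Their running time is polynomial in the condition number, and on that tree this is unavoidable. We replace the tree by a deterministic data structure whose worst-case update time is polynomial in a target rank $k$, the bit length of the entries and $\log(mn)$. Whenever the rank is at most $k$, it returns leverage scores exactly, however large the rank was in between. It also returns the matrix coherence to relative error $\epsilon$, at an amortized cost linear in $1/\epsilon$, which is optimal under the orthogonal vectors conjecture. For a matrix of arbitrary rank, the same construction maintains a $(1+\epsilon)$-relative-error rank-$k$ approximation, with worst-case update time also polynomial in $1/\epsilon$. No condition number, spectral gap or incoherence assumption is used.

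**Keywords:** Statistical leverage scores, Matrix coherence, Low-rank approximation, Dynamic data structure, Deterministic algorithm.

## 1 Introduction

The leverage score of a row records how much of the column space that row controls. The scores began as a regression diagnostic [2] and now supply the sampling probabilities of many randomized matrix algorithms [3]. Their maximum, the coherence, governs the sample complexity of matrix completion [4]. Sketching approximates all the scores quickly [3, 5], but it must read the whole input.

Quantum algorithms [6, 7] avoid this cost by assuming suitable access to the matrix. One standard source of such access is the tree of Kerenidis and Prakash [8], which Tang [9] showed to be useful classically as well. On that tree, Zuo and Xiang [1] estimate a leverage score of a rank-$k$ matrix to additive error $\epsilon$, with failure probability $\delta$, in time
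$$O\!\left(\frac{k^6\kappa^{24}\|A\|_F^{24}}{\epsilon^{12}\delta^3\|A\|^{24}}\,\mathrm{polylog}(mn)\right).$$
They leave open how far the dependence on $\epsilon$ and on the condition number $\kappa$ can be reduced. Chepurko et al. [10] obtain relative-error low-rank approximation from the tree, in time that also depends on $\kappa$ and $\|A\|_F/\sigma_k(A)$. Lower bounds for this access model appear in [11, 12].

Leverage scores depend only on the column space, so $\kappa$ enters through the data structure. The tree is attractive because it is deterministic and every update is fast. We ask whether these two properties can be kept while $\kappa$ is removed.

The known alternatives each give something up.

- Linear sketches [5] accept entry updates, but their guarantees can fail when updates depend on earlier answers [13], a drawback stressed in [10]. Recent robust turnstile algorithms [14] are randomized and estimate scalar quantities such as norms.
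- Frequent Directions [15] is deterministic but only accepts insertions of whole rows.
- Updating explicit SVD factors [16, 17] costs time linear in $m+n$.
- The dynamic rank algorithms of [18] take time polynomial in the rank. Rewriting a low-rank matrix entry by entry can pass through matrices of full rank.

We show that both properties can be kept. The obstacle is that a few updates may delete the dominant entries and expose a much smaller low-rank structure, leaving no time to compute it. We prepare in advance by treating *future updates as sparse corruptions*. For each $h$, we keep a low-rank fit that is accurate, outside few entries, for every matrix reachable within about $2^h$ updates. Each fit is computed from the next coarser one. The main work is to stop the rank and the error from growing geometrically over the scales.

**Definition 1.** For $A\in\mathbb R^{m\times n}$, the leverage scores are $\ell_i=(AA^+)_{ii}$ and the coherence is $c(A)=\max_i\ell_i$. For $\lambda>0$, the ridge leverage scores are $\ell_i^\lambda=\big(AA^T(AA^T+\lambda I)^{-1}\big)_{ii}$.

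We write $\|X\|$ for the spectral norm, $[X]_r$ for a rank-$r$ truncated SVD, and $\tau_r(X)=\|X-[X]_r\|_F$. A bar denotes a complement. The submatrix $X[I,C]$ is padded with zeros when needed. For a set $B$ of positions, $X|_B$ agrees with $X$ on $B$ and is zero elsewhere.

The matrix $A$ starts at zero and has integer entries of absolute value at most $2^b$. Thus $\|A\|_F\le\Gamma:=2^bmn$. An update overwrites one entry. Time is counted in bit operations on a RAM. Randomness is used only to draw requested samples, and sampling times are expected times.

**Theorem 1.** *Fix $k$. There is a deterministic data structure with worst-case update time $t_0=\mathrm{poly}(k,b,\log mn)$ that decides in time $t_0$ whether $\operatorname{rank}A\le k$. If $1\le\operatorname{rank}A\le k$, it can also*

*(a) return the rank, a column basis and any $\ell_i$ exactly, in time $t_0$;*

*(b) draw $i$ with probability exactly $\ell_i/\operatorname{rank}A$, in time $t_0$;*

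*(c) for fixed $\epsilon\in(0,1)$, return a row with $\ell_i\ge(1-\epsilon)c(A)$, in amortized time $t_0/\epsilon$ per operation.*

**Theorem 2.** *Fix $k$ and $\epsilon\in(0,1)$. There is a deterministic data structure with worst-case update time $\mathrm{poly}(k,1/\epsilon,b,\log mn)$ that maintains, for arbitrary $A$, a matrix $\tilde A$ of rank at most $k$ with*
$$\|A-\tilde A\|_F\le(1+\epsilon)\tau_k(A),\qquad \|A-\tilde A\|\le\sigma_{k+1}(A)+\epsilon\tau_k(A).$$
*Within the same time it supports the sample model of Section 2 for $\tilde A$. For positive $\lambda\ge\epsilon\tau_k(A)^2$ of polynomial bit length, it also returns any $\ell_i^\lambda$ to additive error $\epsilon$.*

Both structures use space $1+\mathrm{nnz}(A)$ times the stated polynomial. A random projection onto $k$ columns would give (a) and (b) with high probability, so the point of those parts is determinism. For (c), and for Theorem 2 under adaptive updates, we know of no comparable published bound even with randomization.

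Several ingredients adapt known ideas. Our trimming procedure is a form of the outlier removal of Dunagan and Vempala [19]; see also [20]. Our robust fit follows the alternating scheme of Netrapalli et al. [21], with trimming in place of their incoherence assumption. Lemma 6 is a matrix form of a hard-thresholding inequality [22]. The background rebuilding is in the style of Overmars [23].

Section 2 describes the data structure, Section 3 gives the algorithms, and Section 4 analyzes them. Section 5 gives two lower bounds, and Section 6 concludes.

## 2 Sample model and data structure

The *sample model* for a matrix provides its entries, its row and column norms, and its Frobenius norm. It also samples rows, columns, and entries within a row or column, in proportion to squared magnitude. The usual implementation stores sums of squares over *dyadic intervals*, the sets of leaves below the nodes of a binary tree.

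We store small Gram matrices at the nodes instead. We have *Gram access* to a matrix $\Phi$ with few columns if we can read any row, and can read $\Phi[I,:]^T\Phi[I,:]$ for any dyadic interval $I$. In the next lemma, poly is polynomial in the number of columns, the bit lengths, the access time and $\log mn$.

**Lemma 1.** *Suppose we have Gram access to $\Phi$ and $\Psi$.*

*(a) Given $W$ such that all $q_i=\Phi[i,:]W\Phi[i,:]^T$ are nonnegative, we can sample $i$ in proportion to $q_i$ in time* poly. *Given a list $R$ and $\gamma>0$, we can find all $i\notin R$ with $q_i>\gamma$ in time $(1+|R|+\gamma^{-1}\sum_{i\notin R}q_i)\,$*poly.

*(b) In time* poly *we can find $W_1,W_2$ such that $\Phi W_1$ and $\Psi W_2$ approximate the SVD factors $U_r\Sigma_r$ and $V_r$ of $[\Phi\Psi^T]_r$ to a prescribed number of bits.*

*(c) If $\Phi'$ has $N$ nonzero rows, given explicitly, then in time $N\,$*poly *we can obtain Gram access to $(\Phi,\Phi')$ without altering the existing data.*

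*Proof.* (a) The sum of $q_i$ over $I$ is $\operatorname{tr}(W\Phi[I,:]^T\Phi[I,:])$. To sample, descend the tree. To list, subtract the contributions of $R$ and enter only nodes whose sum exceeds $\gamma$.

(b) The left singular vectors are $\Phi x$, where $x$ ranges over suitably normalized eigenvectors of the small rational matrix $(\Psi^T\Psi)(\Phi^T\Phi)$. The right singular vectors are $\Psi\Phi^T\Phi x/\sigma$. Rational eigenproblems can be solved to any precision in deterministic polynomial time [24].

(c) Store $\Phi'[I,:]^T(\Phi[I,:],\Phi'[I,:])$ at each interval $I$ that meets a nonzero row of $\Phi'$. At every other interval this matrix is zero. ∎

Theorems 1 and 2 will follow from the next statement.

**Theorem 3.** *Fix $k$ and $\epsilon,\mu\in(0,1]$. With deterministic worst-case update time $\mathrm{poly}(k,1/\epsilon,b,\log(mn/\mu))$, one can maintain a matrix $\hat A$ and a number $\eta$ such that*
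$$\|A-\hat A\|\le\eta\le\epsilon(\tau_k(A)+\mu).$$
*Here $\hat A=\Phi\Psi^T$ with Gram access to both factors. Their width and access time are bounded by the same polynomial, and the space is $1+\mathrm{nnz}(A)$ times that polynomial.*

From now on poly denotes a polynomial in these parameters, and $O(\cdot)$ hides absolute constants. Fix a large integer constant $C_0$ and a small constant $c_0$ with $1/c_0$ an integer. Put
$$J=\lceil\log_2mn\rceil+5,\qquad \zeta=\frac{\mu}{mn},\qquad \delta=\frac{c_0}{J^5},\qquad \Lambda=C_0\big(J^2+b+\lceil\log_2(1/\mu)\rceil\big).$$
Every matrix $G$ that we trim will have norm at most $\Gamma J^{O(J)}$, so $\ln(1+\|G\|^2/\zeta^2)\le\Lambda$.

**Remark (precision).** Truncations in Algorithms 1 and 2 are computed to Frobenius error $\delta\mu/\Lambda$. We round the factors, so rank bounds remain exact. We define remainders by subtraction, so the decompositions also remain exact. The rounding errors are absorbed by the $O(\cdot)$ terms in Section 4.

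## 3 Algorithm description

### 3.1 Subroutines

If every row of $Z$ has at most $s$ nonzeros, Cauchy–Schwarz gives
$$\|Z\|^2\le s\max_j\|Z[:,j]\|^2. \tag{1}$$
The same holds with rows and columns exchanged.

**Lemma 2 (Compress).** *Given a sparse matrix $Z$ and $\alpha\in(0,1)$, we can deterministically compute $\tilde Z$ with $\|Z-\tilde Z\|\le\alpha\|Z\|_F$, as a product of explicit sparse factors of width $O(J/\alpha^2)$. The time is $\mathrm{nnz}(Z)$ times a polynomial in $1/\alpha$, $J$ and the bit length.*

*Proof.* For a dense $u\times v$ matrix $X$, Frequent Directions [15] uses $uv\,\mathrm{poly}(q)$ operations to find $F$ with $q$ rows and
$$0\preceq X^TX-F^TF\preceq(2\|X\|_F^2/q)I.$$
Its proof writes the difference as a telescoping sum of matrices $\Delta_j\succeq0$ with $\|\Delta_j\|\le2\operatorname{tr}\Delta_j/q$. Rounding after a step only adds a small term to this sum. Hence, in finite precision, projecting $X$ onto the row space of $F$ leaves squared spectral error at most $3\|X\|_F^2/q$.

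For each power of two $s$, let $Z_s$ consist of the rows of $Z$ with at least $s/2$ and fewer than $s$ nonzeros. Keep the $qs$ columns of $Z_s$ of largest norm. The resulting block has at most $2q\,\mathrm{nnz}(Z_s)$ positions, and we apply the dense method to it. By (1), the discarded columns have squared spectral norm at most $\|Z_s\|_F^2/q$.

Squared spectral norms are subadditive over disjoint sets of rows or of columns. The total squared error is therefore at most $4\|Z\|_F^2/q$. Taking $q=\lceil5/\alpha^2\rceil$ leaves room to round the factors. ∎

**Lemma 3 (Trim).** *Let $G$ have rank at most $r$, let $s\ge0$ be an integer, and let $0<\alpha\le1/2$. Any initial set of rows can be enlarged by at most $2r\Lambda s/\alpha$ rows to a set $R$ such that*
$$G[S,:]^TG[S,:]\preceq\alpha\big(G[\bar R,:]^TG[\bar R,:]+\zeta^2I\big)\quad\text{for all }S\subseteq\bar R,\ |S|\le s. \tag{2}$$
*With Gram access to factors of $G$, this takes time $(1+|R|+s)\,\mathrm{poly}(r,\Lambda,1/\alpha)\,$*poly.

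*Proof.* For $s=0$, do nothing. Otherwise let $H$ be the matrix in parentheses for the current $R$, and put $q_i=G[i,:]H^{-1}G[i,:]^T$. List the rows outside $R$ with $q_i>\alpha/(2s)$. If their scores sum to at least $\alpha/2$, add them to $R$ and repeat. Otherwise stop. Any $s$ remaining rows then have total score at most $\alpha$, which gives (2).

Removing rows of total score $\sigma$ multiplies $\det H$ by at most $\exp(-\sigma)$. Since $0\le\ln\det(H/\zeta^2)\le r\Lambda$, the removed scores sum to at most $r\Lambda$. This bounds both the number of added rows and the number of rounds.

Finally, if $G=\Phi\Psi^T$, then $q_i$ has the form in Lemma 1(a), with
$$W=\Psi^T\Psi\big(\Phi[\bar R,:]^T\Phi[\bar R,:]\,\Psi^T\Psi+\zeta^2I\big)^{-1},$$
and $\sum_{i\notin R}q_i\le r$. ∎

We call this *trimming rows with parameters $(s,\alpha)$*. Columns are trimmed by applying it to $G^T$. The initial set is empty unless stated otherwise.

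The last subroutine fits a dense block that may contain a few arbitrary entries.

**Algorithm 1: Fit$(X,\beta)$.**

*Input:* a $u\times v$ submatrix $X$ of the input at some time, and $\beta\in(0,1)$. Put $\omega=c_0\beta/(k^3\Lambda^2)$.

Start with all rows and columns active, $F=0$ and $\theta=2^b$. All matrices are restricted to the active block. A *violation* is an active position where $|X_{ij}-F_{ij}|>\theta$. While $\theta\ge\zeta$, perform the following round.

1. Deactivate the rows with more than $\omega^6v$ violations and the columns with more than $\omega^6u$ violations.
2. Let $Z$ be $X-F$ with the violations set to zero. Compress it with accuracy $\omega^4$, and put $F'=F+[\tilde Z]_{4k}$.
3. Trim the rows of $F'$ with parameters $(\lfloor\omega u\rfloor,1/2)$ and its columns with $(\lfloor\omega v\rfloor,1/2)$. Deactivate the trimmed rows and columns.
4. Set $F=[F']_k$ and halve $\theta$. If there are now more than $\omega^7uv$ violations, undo this round and stop.

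*Output:* $F$, padded with zeros.

### 3.2 The dynamic algorithm

Put
$$p=2k(J+1)(1+4/\delta^2),\qquad K=J(2k+p),\qquad P=2(K+k)\Lambda/\delta .$$
Level $h\in\{0,\dots,J\}$ uses three sizes $x_h\le z_h\le y_h$. We first fix their ratios and two further parameters:
$$\frac{z_h}{x_h}=4J^2P,\qquad \frac{y_h}{z_h}=\frac{J^8}{c_0},\qquad d=\frac{24Jy_h}{x_h},\qquad \beta=\frac{x_h}{8J(P+d)^2z_h}.$$
These do not depend on $h$. With $\omega$ as in Algorithm 1 for this $\beta$, we then set
$$Q=2\omega^{-14},\qquad x_h=12(Q+1)2^h .$$
All three sizes are $2^h\,$poly.

A *level-$h$ state* for a matrix $A^{(h)}$ is a decomposition
$$A^{(h)}=L_h+Y_h+T_h,\qquad \operatorname{rank}L_h\le K,\qquad \mathrm{nnz}(Y_h)\le y_h. \tag{3}$$
We have Gram access to factors of $L_h$, and $Y_h$ is stored as a list. The remainder $T_h$ is a sum of pieces set aside at this and higher levels. The *zero state* has all three terms zero.

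**Algorithm 2: Refine.**

*Input:* a level-$(h+1)$ state for $A^{(h+1)}$, and at most $3\cdot2^h$ updates leading to $A^{(h)}$.

1. Put $L=L_{h+1}$ and $Y=Y_{h+1}+A^{(h)}-A^{(h+1)}$. Then $\mathrm{nnz}(Y)\le3y_h$.
2. Let $a^*$ be the least integer with $2^{a^*}>\min(z_h,m)$. For $0\le a\le a^*$, put $s_a=2^a-1$ and $t_a=\lfloor z_h/2^a\rfloor$. Obtain $R_a$ by trimming the rows of $L$ with parameters $(s_a,\delta)$, starting from the $ds_a$ rows of $Y$ with the most nonzeros (all rows, if there are fewer). Obtain the column set $C_a$ in the same way, using $t_a$.
3. Put $R_{a^*+1}=[m]$ and $I_a=R_{a+1}\setminus(R_0\cup\dots\cup R_a)$. Call $I_a\times C_a$ a *cell* and $O_a=I_a\times\bar C_a$ a *strip*.
4. On each cell, set $L_h=\mathrm{Fit}(A^{(h)}[I_a,C_a],\beta)$.
5. For each strip, put
$$X_a=L[\bar R_a,\bar C_a],\qquad D_a=(X_a-[X_a]_k)[I_a,:],\qquad E_a=D_a-[D_a]_p .$$
On $O_a$, set $L_h=L-E_a=[X_a]_k[I_a,:]+[D_a]_p$.
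6. Put $Y'=Y+(L-L_h)|_{\rm cells}$. Let $Y_h$ keep the $y_h$ entries of $Y'$ of largest magnitude, and put $Z_h=Y'-Y_h$.
7. Put $E^{(h)}=\sum_aE_a$ and $T_h=T_{h+1}+E^{(h)}+Z_h$. Compress $Z_h$ to $\tilde Z_h$ with accuracy $\epsilon_0=c_0\epsilon/(J^5Q)$.

Since $R_0=\emptyset$, the cells and strips partition $[m]\times[n]$. There are at most $J$ of each, so (3) is preserved. Lemma 3 gives $|R_a|\le(P+d)s_a$ and $|C_a|\le(P+d)t_a$ for $a\le a^*$. Hence
$$|I_a\times C_a|\le2(P+d)^2z_h. \tag{4}$$
For $a=a^*$ this holds because either $t_a=0$ or $m<2^a$.

## 4 Algorithm Analysis

### 4.1 Three lemmas on low-rank matrices

The first lemma says that after trimming, a few rows and columns cannot hide a large tail.

**Lemma 4.** *Let $R$ and $C$ come from trimming $G$ with parameters $(s,\alpha)$ and $(t,\alpha)$, and put $X=G[\bar R,\bar C]$.*

*(a) If $\Theta$ is covered by $s$ rows and $t$ columns and $\operatorname{rank}M\le k$, then $\tau_k(X)^2\le4\|(G-M)|_{\bar\Theta}\|_F^2+3\mu^2$.*

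*(b) Any $s$ rows of $X-[X]_k$ have squared Frobenius norm at most $\alpha(\tau_k(X)^2+\mu^2)$. So do any $t$ columns.*

*Proof.* Inequality (2) remains true after restricting the columns of $G$, and likewise for its transpose.

(a) Delete the covering rows from $X$ to get $X_1$, and then the covering columns to get $X_2$. Since $\alpha\le1/2$,
$$X^TX\preceq2X_1^TX_1+\zeta^2I,\qquad X_1X_1^T\preceq2X_2X_2^T+\zeta^2I.$$
Thus $\sigma_j(X)^2\le4\sigma_j(X_2)^2+3\zeta^2$. Sum over $j>k$ and use that $X_2$ avoids $\Theta$.

(b) Write $X-[X]_k=X\Pi$ with $\Pi$ an orthogonal projection. Multiply (2) by $\Pi$ on both sides and take the trace. The column case is symmetric. ∎

Call a set of positions *$z$-thin* if it has at most $z$ elements and, for every integer $a\ge0$, it is covered by $2^a-1$ rows and $\lfloor z/2^a\rfloor$ columns. The second lemma replaces an arbitrary exceptional set by a thin one.

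**Lemma 5.** *Let $\operatorname{rank}G\le K+k$ and $|B|\le x$. There is a $2J^2Px$-thin set $\Theta$, a disjoint union of at most $J$ product sets, with*
$$\|G|_{\bar\Theta}\|_F\le(1+\delta)\big(\|G|_{\bar B}\|_F+\mu\big).$$

*Proof.* For each power of two $s$, take the rows that contain more than $s/2$ and at most $s$ positions of $B$. There are at most $2x/s$ of them. Trim the columns of $G$ with parameters $(s,\delta)$, obtaining at most $Ps$ columns. These rows and columns form a product set of size at most $2Px$. Let $\Theta$ be the union over $s$.

Apply the column version of (2) to the positions of $B\setminus\Theta$ in row $i$, and read its $i$-th diagonal entry. Summing over $i$ gives
$$\|G|_{B\setminus\Theta}\|_F^2\le\delta(\|G|_{\bar\Theta}\|_F^2+\mu^2).$$
Therefore $(1-\delta)\|G|_{\bar\Theta}\|_F^2\le\|G|_{\bar B}\|_F^2+\mu^2$, which gives the norm bound.

Given $a$, cover by rows those product sets that have fewer than $2^a/J$ rows. Each of the others has at most $2PxJ/2^a$ columns, and we cover it by columns. Also $|\Theta|\le2JPx$. ∎

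The third lemma is what keeps the error from multiplying by a constant at every level.

**Lemma 6.** *If $\operatorname{rank}G\le r<p$, then $\|[D]_p-G\|_F\le\big(1+2\sqrt{r/(p-r)}\big)\|D-G\|_F$.*

*Proof.* Put $E=D-[D]_p$, $x=\|D-G\|_F$ and $y=\|[D]_p-G\|_F$. By Weyl's inequality,
$$\|E\|\le\sigma_{p+1-r}(D-G)\le x/\sqrt{p-r}.$$
Let $\Pi,\Pi'$ project off the top $p$ left and right singular vectors of $D$. Then $E=\Pi E\Pi'$. The matrix $\Pi([D]_p-G)\Pi'=-\Pi G\Pi'$ has rank at most $r$ and Frobenius norm at most $y$. So $|\langle E,[D]_p-G\rangle|\le\|E\|\sqrt r\,y$.

Expanding $x^2$ now gives $y^2\le x^2+2xy\sqrt{r/(p-r)}$. If $y>x$, divide by $y$. Otherwise there is nothing to prove. ∎

### 4.2 The robust fit

**Lemma 7.** *Algorithm 1 takes time $uv\,$*poly *and returns $F$ with $\operatorname{rank}F\le k$ and $\|F\|_F=O(\Gamma)$. Suppose $X=M+N+\Delta$, where $\operatorname{rank}M\le k$, $\|M\|_F\le\Gamma$, $\|N\|_F\le\varphi$ and $\varphi\ge\mu$. Then there is a set $B$ with*
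$$|B|\le\beta uv+Q\,\mathrm{nnz}(\Delta),\qquad \|(F-M)|_{\bar B}\|_F\le Q\varphi .$$

*Proof.* There are at most $\Lambda$ rounds, each taking time $uv\,$poly. A round increases $\|F\|_F$ by at most $2\theta\sqrt{uv}$ plus rounding error, so $\|F\|_F=O(\Gamma)$. Step 1 deactivates at most an $\omega$ fraction of the rows and of the columns, and step 3 an $O(k\Lambda\omega)$ fraction. At the end, the inactive positions and the violations therefore number at most $\beta uv/2$.

If $\mathrm{nnz}(\Delta)>uv/Q$, take $B$ to be everything. Otherwise put $\nu=\varphi\sqrt{Q/(uv)}\ge\zeta$. The set $B_0$ where $|X_{ij}-M_{ij}|>\nu$ has size at most $2uv/Q=\omega^{14}uv$.

We claim that a round starting with $\theta\ge\nu/\omega^4$ is not undone. Given the claim, the final threshold is below $\nu/\omega^4$. Let $B$ consist of $B_0$, the inactive positions and the violations. Outside $B$ we have $|F_{ij}-M_{ij}|\le2\nu/\omega^4$, and the lemma follows.

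To prove the claim, put $\rho=\theta\sqrt{uv}$ and note that $\mu\le\omega^4\rho$. Work on the block that is active after step 1, and let $S$ be its set of violations.

*A low-rank model for $Z$.* Call a row bad if it has more than $\omega^6v$ positions in $B_0$, and a column bad if it has more than $\omega^6u$. At most an $\omega^8$ fraction of each are bad. Let $G$ be $M-F$ with the bad rows and columns set to zero. Let $S'$ be the part of $S\cup B_0$ outside these rows and columns. Then $\operatorname{rank}G\le2k$, and $|G_{ij}|\le2\theta$ outside $S'$. The set $S'$ has at most $2\omega^6v$ positions per row and $2\omega^6u$ per column.

For the analysis only, trim the rows and columns of $G$ with parameters $(\lfloor2\omega^6u\rfloor,\omega^2)$ and $(\lfloor2\omega^6v\rfloor,\omega^2)$. The resulting sets $R$ and $C$ contain an $O(k\Lambda\omega^4)$ fraction of the rows and columns. Let $\Theta$ be the union of $R\times C$ with the bad rows and columns. Then
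$$|\Theta|=O(k^2\Lambda^2\omega^8uv),$$
and $\Theta$ is covered by $\lfloor\omega u\rfloor$ rows and $\lfloor\omega v\rfloor$ columns. The matrix $G'=G-G|_{R\times C}$ has rank at most $4k$. It equals $M-F$ outside $\Theta$ and vanishes on $\Theta$.

*Spectral error.* Position by position,
$$Z-G'=Z|_{\Theta\cup B_0}+(X-M)|_{\overline{\Theta\cup B_0\cup S}}-G|_{S'\setminus\Theta}.$$
The first two terms have Frobenius norms $O(k\Lambda\omega^4\rho)$ and at most $\omega^4\rho$.

Consider the part of the third term in columns outside $C$. If its row $i$ has squared norm $g_i$, then (2) gives $g_i\le\omega^2(g_i+4\theta^2v+\zeta^2)$. Hence $g_i\le10\omega^2\theta^2v$. Each column has at most $2\omega^6u$ nonzeros, so (1) bounds the spectral norm of this part by $\sqrt{20}\,\omega^4\rho$. The rest of the third term lies in rows outside $R$ and is bounded symmetrically.

Thus $\|\tilde Z-G'\|=O(k\Lambda\omega^4\rho)$.

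*The new fit.* The matrix $[\tilde Z]_{4k}-G'$ has rank at most $8k$ and spectral norm at most $2\|\tilde Z-G'\|$. It equals $F'-M$ outside $\Theta$. Therefore
$$\|(F'-M)|_{\bar\Theta}\|_F=O(k^{3/2}\Lambda\omega^4\rho).$$
By Lemma 4(a), the truncation in step 4 changes $F'$ by an amount of the same order.

A new violation outside $\Theta\cup B_0$ requires $|F_{ij}-M_{ij}|>\theta/2-\nu\ge\theta/4$, where $\theta$ is the old threshold. So there are $O(k^3\Lambda^2\omega^8uv)\le\omega^7uv$ new violations in all. This proves the claim. ∎

In Algorithm 2 we now have $\|L_h\|_F\le(J+1)\|L_{h+1}\|_F+O(J\Gamma)$ on every input. This justifies the norm bound used to define $\Lambda$.

### 4.3 The invariant

Consider a chain of states produced by Algorithm 2 from a zero state. Fix any matrix $A^*$ with $\|A^*\|_F\le\Gamma$ such that
$$\mathrm{nnz}(A^{(h)}-A^*)\le3\cdot2^h\quad\text{at every level }h\text{ of the chain}. \tag{5}$$
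The algorithm does not know $A^*$. Put $M=[A^*]_k$, $N=A^*-M$ and $\varphi=\tau_k(A^*)+\mu$. Define
$$e_J=\varphi,\qquad e_h=(1+2/J)e_{h+1}+2JQ\varphi .$$
Then $e_h=O(J^2Q\varphi)$ for all $h$.

**Lemma 8.** *At every level of the chain:*

*(i) $\|(L_h-M)|_{\bar B_h}\|_F\le e_h$ for some set $B_h$ with $|B_h|\le x_h$;*

*(ii) $\|T_h|_\Theta\|_F\le(J-h)e_h/J^2$ for every $z_h$-thin set $\Theta$;*

*(iii) $\|T_h\|_F\le12J(J-h)e_h$.*

*Moreover, $\|Z_h\|_F=O(J^2e_h)$ at every level produced by Algorithm 2.*

*Proof.* For a zero state, take $B_h=\operatorname{supp}A^*$. Outside this set $M=-N$, so the claims hold.

Now assume them at level $h+1$. Write $e=e_{h+1}\ge\varphi$, $T=T_{h+1}$, $E=E^{(h)}$ and $\Delta=A^{(h)}-A^*$. Then
$$L+Y+T=M+N+\Delta. \tag{6}$$
Apply Lemma 5 to $L-M$ and $B_{h+1}$. It gives a $z_h$-thin set $\Theta$ with
$$\|(L-M)|_{\bar\Theta}\|_F\le(1+\delta)(e+\varphi)\le4e. \tag{7}$$

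*Step 1: the part set aside is spread out.* The set $\Theta$ is covered by $s_a$ rows and $t_a$ columns, so Lemma 4(a) gives $\tau_k(X_a)^2\le67e^2$. By Lemma 4(b), any $s_a$ rows or $t_a$ columns of $D_a$ have norm $O(\sqrt\delta\,e)$. The same is true of $E_a$, because $E_a=D_a\Pi'=\Pi D_a$ for orthogonal projections $\Pi,\Pi'$. Hence, for every $z_h$-thin set $\Theta'$,
$$\|D_a|_{\Theta'}\|_F=O(\sqrt\delta\,e),\qquad \|E|_{\Theta'}\|_F=O(\sqrt{J\delta}\,e)\le\frac e{2J^2},\qquad \|E\|_F\le9Je. \tag{8}$$

*Step 2: the strips outside $\Theta$.* Put $G_a=(M-[X_a]_k)|_{O_a\setminus\Theta}$. Since $\Theta$ is a disjoint union of at most $J$ product sets, $\operatorname{rank}G_a\le2k(J+1)$. Also
$$D_a-G_a=(L-M)|_{O_a\setminus\Theta}+D_a|_\Theta,$$
while $[D_a]_p-G_a$ equals $L_h-M$ on $O_a\setminus\Theta$. Lemma 6 applies with factor $1+\delta$. Summing squares over the strips and using (7) and (8), we find that $L_h-M$ has norm at most
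$$(1+\delta)^2(e+\varphi)+O(\sqrt{J\delta}\,e)$$
on the strips outside $\Theta$.

*Step 3: the strips inside $\Theta$.* At strip positions outside $\operatorname{supp}Y\cup\operatorname{supp}\Delta$, equation (6) gives $L_h-M=N-T-E$. By (ii) at level $h+1$ and by (8), its norm on such positions of $\Theta$ is at most $\varphi+e/J+e/(2J^2)$.

Few positions of $Y$ remain. By the choice of initial sets in Algorithm 2, any $s_a$ rows outside $R_a$ contain at most $\mathrm{nnz}(Y)/d$ nonzeros of $Y$. So do any $t_a$ columns outside $C_a$. The strips therefore contain at most $6Jy_h/d=x_h/4$ positions of $\Theta\cap\operatorname{supp}Y$.

*Step 4: the cells.* By Lemma 7 and (4), $L_h-M$ has norm at most $JQ\varphi$ on the cells, outside a set of size at most
$$2J\beta(P+d)^2z_h+Q\,\mathrm{nnz}(\Delta)=x_h/4+Q\,\mathrm{nnz}(\Delta).$$

Let $B_h$ be the union of this set, $\operatorname{supp}\Delta$, and the positions of $\Theta\cap\operatorname{supp}Y$ in the strips. Then $|B_h|\le x_h/2+3(Q+1)2^h\le x_h$. For small $c_0$, the three norm bounds add up to at most $(1+2/J)e+2JQ\varphi=e_h$. This proves (i).

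*Step 5: the sparse remainder.* Outside $B_h$ we have $Y'=(M-L_h)+N-T-E$, so $\|Y'|_{\bar B_h}\|_F=O(J^2e_h)$. If $Z_h\ne0$, at least $y_h-x_h\ge y_h/2$ of the entries kept in $Y_h$ lie outside $B_h$. Every entry of $Z_h$ is therefore $O(J^2e_h/\sqrt{y_h})$ in magnitude. By the choice of $y_h/z_h$,
$$\|Z_h|_{S}\|_F\le\frac{e_h}{2J^2}\quad\text{whenever }|S|\le z_h. \tag{9}$$
Taking $S=B_h$ shows that $\|Z_h\|_F=O(J^2e_h)$. Claim (ii) follows from the induction hypothesis, (8) and (9).

For (iii), split the positions in two. On $B_h\cup\operatorname{supp}Y_h$, the norm of $T_h$ is at most $\|T\|_F+\|E\|_F+\|Z_h|_{B_h}\|_F$. Elsewhere $T_h=M-L_h+N$, which has norm at most $e_h+\varphi$ there. So $\|T_h\|_F\le\|T\|_F+12Je_h$. ∎

### 4.4 Proofs of the theorems

**Proof of Theorem 3.**

*Cost of one refinement.* Each state has Gram access to two matrices $U$ and $V$, called its dictionaries. It represents $L_h$, the matrices $E^{(g)}$ and the matrices $\tilde Z_g$, for $g\ge h$, by factors of the form $UW_1$ and $VW_2$.

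Let $L=\Phi\Psi^T$, with factors of width at most $K$. Algorithm 2 appends the following columns to the dictionaries, using Lemma 1(c):

- the restrictions of $\Phi$ to $R_a$ for $a\le a^*$ and to $I_a$ for $a<a^*$;
- the restrictions of $\Psi$ to each $C_a$;
- the factors returned by Fit and Compress.

These columns have $2^h\,$poly nonzeros. Their number is a polynomial that does not depend on the current width of the dictionaries. Widths and access times therefore grow additively along a chain.

The restrictions to $\bar R_a$, $\bar C_a$ and $I_{a^*}$ are obtained by subtraction. Hence all matrices in step 5 have factors in the span of the dictionaries, and Lemma 1(b) computes their truncations. These factors have norm $2^{O(\Lambda)}$ up to polynomial factors, so a truncation adds only a fixed polynomial number of fractional bits. Bit lengths thus also grow additively along the chain.

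Entries of $A^{(h)}$ are read from a search tree holding the time-stamped updates. By Lemmas 2, 3 and 7 and by (4), Algorithm 2 takes time $2^h\,$poly on every input. It never modifies its input state.

*Schedule.* First suppose that there are at most $2^J$ updates. Let $A_t$ be the matrix after $t$ updates, with $A_t=0$ for $t\le0$. State $(h,j)$ is a level-$h$ state for $A_{j2^h}$. For $j\le0$ it is the zero state. Otherwise it is obtained by refining state $(h+1,\lfloor j/2\rfloor-1)$, which is at most $3\cdot2^h$ updates older. Only zero states are needed at level $J$.

For $1\le h<J$, spread the construction of $(h,j)$ evenly over updates $j2^h+1,\dots,(j+1)2^h$. Construct $(0,t)$ at the end of update $t$. In both cases the parent is ready, since it is finished by update $\lfloor j/2\rfloor2^{h+1}\le j2^h$. Each update does poly work per level.

*Accuracy.* The level-$h$ ancestor of $(0,t)$ is fewer than $3\cdot2^h$ updates old, so (5) holds with $A^*=A_t$. Summing over the chain, put
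$$\hat A=L_0+Y_0+\sum_h\big(E^{(h)}+\tilde Z_h\big).$$
The matrix $Y_0$ has poly entries, so appending unit vectors to the dictionaries gives the required access to $\hat A$. Since $A_t-\hat A=\sum_h(Z_h-\tilde Z_h)$, Lemma 8 gives
$$\|A_t-\hat A\|\le\epsilon_0\sum_h\|Z_h\|_F=O(\epsilon_0J^5Q\varphi)\le\epsilon\varphi/2 .$$
The norms $\|Z_h\|_F$ are recorded with the states. Let $\eta$ be an upper estimate of $\epsilon_0\sum_h\|Z_h\|_F$ within a factor of two.

*Space and long sequences.* We use global rebuilding [23]. While one copy of the structure answers queries, a fresh copy receives the current nonzero entries, a constant number per update, together with the new updates. It takes over when it has caught up. Each copy receives $O(1+\mathrm{nnz}(A))$ updates in its lifetime, and fewer than $2^J$. This removes the limit on the number of updates and gives the space bound. ∎

**Proof of Theorem 1.** Use Theorem 3 with accuracy $1$ and $\mu=1/(100n\Gamma^3)$. If $\eta>\mu$, then $\tau_k(A)>0$ and the rank exceeds $k$. So assume $\|A-\hat A\|\le\mu$.

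For a set $\mathcal K$ of at most $k$ columns, put $X=A[:,\mathcal K]$. For dyadic intervals $I$ and $I'$, consider
$$X[I,:]^TX[I,:],\qquad \|A[:,I']\|_F^2,\qquad X^TA[:,I']A[:,I']^TX. \tag{10}$$
These have integer entries. The same expressions for $\hat A$ are computable by Gram access. They differ from (10) entrywise by at most $\max\{3n\Gamma,4(\Gamma+1)^3\}\mu<1/2$, so rounding recovers (10) exactly.

*Parts (a) and (b).* Start with $\mathcal K=\emptyset$. The sum over $j\in I'$ of the squared distance from column $j$ to the span of $X$ is
$$\|A[:,I']\|_F^2-\operatorname{tr}\big((X^TX)^{-1}X^TA[:,I']A[:,I']^TX\big).$$
If this is positive at the root, descend to a column outside the span and add it to $\mathcal K$. We end either with $k+1$ independent columns or with a column basis. In the second case $\ell_i=X[i,:](X^TX)^{-1}X[i,:]^T$. Since (10) gives Gram access to $X$, Lemma 1(a) provides sampling. It also lists all rows with $\ell_i>\gamma$ in time $\mathrm{poly}/\gamma$.

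*Part (c).* Put $\alpha=\epsilon/2$. For each $\gamma\in\{1/2,1/4,\dots\}$ keep at most one *record*. It stores a column basis $\mathcal K$ and its Gram matrix $G$, both from the time of its creation. It also stores a heap of all rows with $q_i>\gamma/2$, where
$$q_i=A[i,\mathcal K]\,G^{-1}A[i,\mathcal K]^T$$
is evaluated at the current entries. An update changes one $q_i$ per record. Since $c(A)\ge1/m$, at most $J$ records will be needed.

Call a record *valid* if its heap is nonempty, $|\mathcal K|$ is the current rank, and the current Gram matrix $G'$ of the columns $\mathcal K$ satisfies
$$(1-\alpha)G\preceq G'\preceq G/(1-\alpha).$$
We can test this exactly using (10). For a valid record, $(1-\alpha)q_i\le\ell_i\le q_i/(1-\alpha)$ for every row. The top of its heap therefore has $\ell_i\ge(1-\epsilon)c(A)$.

If no record is valid, list the rows with $\ell_i>\gamma$ for $\gamma=1/2,1/4,\dots$ until one appears. This finds $c(A)$ exactly, with $\gamma<c(A)\le2\gamma$. Then create a new record for this $\gamma$. The total cost is $\mathrm{poly}/\gamma$.

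Suppose the previous record for $\gamma$ was created for a matrix $A'$ at most $\alpha/(2\gamma)$ updates earlier. Both matrices have coherence at most $2\gamma$, so the changed rows have total leverage at most $\alpha$ in each. The Gram matrix of the unchanged rows then lies between $(1-\alpha)A^TA$ and $A^TA$, and likewise for $A'$. Hence
$$(1-\alpha)A'^TA'\preceq A^TA\preceq A'^TA'/(1-\alpha).$$
So the ranks agree, the Gram test passes, and a row attaining $c(A)$ has $q_i>\gamma/2$. That record would have been valid, a contradiction.

Successive creations at scale $\gamma$ are thus more than $\alpha/(2\gamma)$ updates apart, and cost $\mathrm{poly}/\epsilon$ per update. The first creation at each scale is charged to earlier updates, since $1/\gamma\le2/c(A)\le2\,\mathrm{nnz}(A)$. ∎

**Proof of Theorem 2.** Run the structure of Theorem 1, the usual tree for $A$, and the structure of Theorem 3 with accuracy $\epsilon^2/(16k)$ and $\mu=\Gamma^{-k}$.

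If $\operatorname{rank}A\le k$, take $\tilde A=A$. For a column basis $X$, formula (10) determines the small matrix $W$ with $AA^T=XWX^T$. The ridge scores are then exactly
$$X[i,:](WX^TX+\lambda I)^{-1}WX[i,:]^T. \tag{11}$$

Otherwise $A$ has a nonzero integer minor of order $k+1$. So $\sigma_1\cdots\sigma_{k+1}\ge1$ and $\tau:=\tau_k(A)\ge\mu$. It follows that $\eta\le\epsilon^2\tau/(8k)$.

Take $\tilde A=[\hat A]_k$. Weyl's inequality gives $\|A-\tilde A\|\le\sigma_{k+1}(A)+2\eta$. Put $f=\|A-\tilde A\|_F$. Expanding $\|\hat A-\tilde A\|_F^2\le\|\hat A-[A]_k\|_F^2$ gives
$$f^2-\tau^2\le2\langle\hat A-A,\tilde A-[A]_k\rangle\le2\sqrt{2k}\,\eta\,(f+\tau).$$
Thus $f\le(1+\epsilon/2)\tau$. Both bounds leave room to round the factors of $\tilde A$. Gram access to these factors gives every sum of squares needed by the sample model.

For the ridge scores, note that $\eta\le\epsilon\sqrt\lambda/2$. For any vector $x$, each of the vectors $(A^Tx,\sqrt\lambda x)$ and $(\hat A^Tx,\sqrt\lambda x)$ has at least $1-\epsilon/2$ times the norm of the other. Hence each of
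$$\lambda(AA^T+\lambda I)^{-1},\qquad \lambda(\hat A\hat A^T+\lambda I)^{-1}$$
dominates $1-\epsilon$ times the other. Both are at most $I$, so they differ by at most $\epsilon$ in norm. The ridge scores of $\hat A=\Phi\Psi^T$ are therefore within $\epsilon$ of those of $A$. We compute them by (11), with $X=\Phi$ and $W=\Psi^T\Psi$. ∎

## 5 Hard instances

The first example shows that the data structure had to change.

**Proposition 1.** *An algorithm that reads the cells of the usual trees needs $\Omega(\kappa^2)$ classical reads, or $\Omega(\kappa)$ quantum reads, to estimate one leverage score of a rank-two matrix within $1/5$.*

*Proof.* Let $A\in\{\pm1\}^{m\times2}$, with $m\ge4$, have first column all ones. Let its second column be $-1$ exactly on a set $S$ consisting of row $1$ and at most one other row. Then $\ell_1=1/|S|$ and $\kappa^2=(m-|S|)/|S|$. No stored sum of squares depends on $S$, so the algorithm must compute the OR of $m-1$ sign bits. This takes $\Omega(m)$ classical or $\Omega(\sqrt m)$ quantum reads [25]. ∎

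The second concerns Theorem 1(c). In the orthogonal vectors problem, we are given two sets of $N$ vectors in $\{0,1\}^D$ and must decide whether some pair, one from each set, is orthogonal. It is conjectured that no randomized algorithm does this in time $N^{2-\gamma}\mathrm{poly}(D)$ for any $\gamma>0$. The strong exponential time hypothesis implies the conjecture [26].

**Proposition 2.** *Under this conjecture, for no $\gamma>0$ can the coherence be maintained to relative error $\epsilon$ in amortized time $\epsilon^{-1+\gamma}\,\mathrm{poly}(k,b,\log mn)$.*

*Proof.* Assume $D\ge3$ and take $n=k=2D$. For each $x$ in the first set, insert the row $(x,\mathbf 1-x)$, which has squared norm $D$. Cancel the off-diagonal entries of the Gram matrix by adding rows that are differences of two unit vectors. Then add unit vectors as rows until the Gram matrix is $sI$, where $s=2DN$. This takes $N\,\mathrm{poly}(D)$ updates.

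For each $y$ in the second set, overwrite one further row with $v=(y,0)$. A row $a$ now has leverage score
$$\frac1s\left(\|a\|^2-\frac{\langle a,v\rangle^2}{s+\|v\|^2}\right).$$
The coherence is $D/s$ if some $x$ is orthogonal to $y$. Otherwise it is at most $(D-1/(s+D))/s$. Relative error $\epsilon=1/(3D(s+D))$ separates the two cases, so the total time would be $N^{2-\gamma}\mathrm{poly}(D)$. ∎

## 6 Conclusions

The condition number in quantum-inspired leverage score estimation comes from the way the input is stored. A deterministic structure with polylogarithmic worst-case update time, for polylogarithmic $k$, $b$ and $1/\epsilon$, removes it. The structure gives exact scores for low-rank matrices and relative-error low-rank approximations for all matrices.

The polynomials in our bounds have large degree, and we make no claim of practical speed. Unlike the usual tree, our structure needs $k$ and $\epsilon$ in advance, and its update time depends on them. We leave open whether that dependence can be moved entirely to the queries, whether the coherence bound can be made worst-case, and whether all ridge leverage scores can be maintained to relative error.

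## References

[1] Q. Zuo, H. Xiang. A quantum-inspired algorithm for approximating statistical leverage scores. arXiv:2111.08915.

[2] D. Hoaglin, R. Welsch. The hat matrix in regression and ANOVA. *Amer. Statist.*, 1978.

[3] P. Drineas, M. Magdon-Ismail, M. Mahoney, D. Woodruff. Fast approximation of matrix coherence and statistical leverage. *JMLR*, 2012.

[4] E. Candès, B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.

[5] K. Clarkson, D. Woodruff. Low rank approximation and regression in input sparsity time. STOC 2013.

[6] Y. Liu, S. Zhang. Fast quantum algorithms for least squares regression and statistic leverage scores. *Theoret. Comput. Sci.*, 2017.

[7] C. Shao. Quantum speedup of leverage score sampling and its application. arXiv:2301.06107.

[8] I. Kerenidis, A. Prakash. Quantum recommendation systems. ITCS 2017.

[9] E. Tang. A quantum-inspired classical algorithm for recommendation systems. STOC 2019.

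[10] N. Chepurko, K. Clarkson, L. Horesh, H. Lin, D. Woodruff. Quantum-inspired algorithms from randomized numerical linear algebra. arXiv:2011.04125.

[11] N. Mande, C. Shao. Lower bounds for quantum-inspired classical algorithms via communication complexity. arXiv:2402.15686.

[12] S. Chakrabarti, D. Herman, J. L. Kim, G. Ozgul. The quartic gap between quantum and dequantized algorithms for linear algebra is tight. arXiv:2610.42069.

[13] M. Hardt, D. Woodruff. How robust are linear sketches to adaptive inputs? STOC 2013.

[14] E. Gribelyuk, H. Lin, D. Woodruff, H. Yu, S. Zhou. Adversarial robustness on insertion-deletion streams. arXiv:2602.20854.

[15] E. Liberty. Simple and deterministic matrix sketching. KDD 2013.

[16] M. Brand. Fast low-rank modifications of the thin singular value decomposition. *Linear Algebra Appl.*, 2006.

[17] D. Woodruff, S. Zhou. Consistent low-rank approximation. arXiv:2603.02148.

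[18] J. van den Brand, V. Kumar, D. Zhang. Dynamic rank, basis, and matching. arXiv:2605.09917.

[19] J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. *JCSS*, 2004.

[20] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS 2015.

[21] P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, P. Jain. Non-convex robust PCA. NeurIPS 2014.

[22] J. Shen, P. Li. A tight bound of hard thresholding. *JMLR*, 2018.

[23] M. Overmars. *The Design of Dynamic Data Structures*. Springer, 1983.

[24] J.-Y. Cai. Computing Jordan normal forms exactly for commuting matrices in polynomial time. *Int. J. Found. Comput. Sci.*, 1994.

[25] C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 1997.

[26] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.*, 2005.
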